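\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EC}{E_{\mathbb{C}}}

\title{Convergence rates for linear smoothers with a Gaussian covariate and a response in $L_p(E)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression on an infinite dimensional Gaussian covariate with a known, polynomially decaying expansion. The regression function is H\"older continuous of order $\beta\le1$, and the error is measured at an independent copy of the covariate. Local averages cannot converge faster than the kernel rate $(\log n)^{-s\beta}$, where $s$ depends on the covariate. We determine how much is gained by allowing arbitrary real weights, which may depend on all the data. Let the response lie in $L_p([0,1];E)$, where $1<p<\infty$ and $E$ is any separable Banach space of nontrivial type. The optimum rate is then $(\log n)^{-(s+\theta/\pi)\beta+o(1)}$, where $\theta$ is the dimension-free angle of holomorphy of the $E$-valued Ornstein--Uhlenbeck semigroup on $L_p$. When this angle is attained, we find the risk up to constants under every bound $\Lambda\ge1$ on the sum of the absolute weights. In type 2 spaces, the lower bound holds almost surely for a single regression function. We also construct type 2 response spaces with a common cotype and a continuum of different rates.

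\medskip
\textit{Keywords:} Bias reduction, Complex interpolation, Gaussian process, Harmonic measure, Holomorphic semigroup, Kernel regression, Type and cotype
\end{abstract}

\section{Introduction}

Consider a regression problem in which the covariate $\X$ is infinite dimensional and the response $\Y$ lies in a separable Banach space $\B$. From independent copies $(\X_1,\Y_1),\dots,(\X_n,\Y_n)$, one wishes to estimate $\Theta(\x)=\E[\Y\mid\X=\x]$. Chowdhury and Chaudhuri (2020) found the optimum rate of kernel estimates at a fixed point $\x$, when $\B$ has type 2 and $\Theta$ is H\"older continuous of order $\beta$ at $\x$. If $-\log\mathbb{P}[\|\X-\x\|\le h]$ has order $h^{-1/s}$, their rate is $(\log n)^{-s\beta}$. It is the same for all type 2 spaces, and at their optimum bandwidth the variance is negligible beside the bias. Related minimax bounds for real responses are due to Mas (2012) and Meister (2016).

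The imbalance between bias and variance suggests using weights of both signs. This can help when $\Theta$ is H\"older continuous everywhere and the point of estimation is drawn from the distribution of $\X$. That problem was studied for Lipschitz maps between Hilbert spaces by Adcock et al.\ (2024, 2025). Liu (2026) proved that its minimax rate, for an infinite dimensional Hilbert response, is $(\log n)^{-(s+1/2)}$, and that a Hermite series estimate, which is a linear smoother, attains it. His arguments rest on orthogonality in the response space.

In this paper we treat the spaces $\B=L_p([0,1];E)$, where $1<p<\infty$ and $E$ is an arbitrary separable Banach space of nontrivial type. The covariate is Gaussian, with a known expansion decaying polynomially, and $\beta\le1$. Among all estimates with values in the linear span of the responses, the optimum rate is
\[
(\log n)^{-(s+\theta/\pi)\beta+o(1)} .
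\]
Here $\theta$ is the supremum of the angles of the sectors on which the $E$-valued Ornstein--Uhlenbeck semigroup is bounded in $L_p$, uniformly in the dimension. Pisier (1982) proved that this angle is positive exactly when $E$ has nontrivial type. Van Neerven (2026) computed it for $E=L_q$ and bounded it above in terms of type and cotype; see also He (2026). We show that this upper bound can be strict, and that type and cotype do not determine the rate.

For instance, let $\X$ be a Brownian motion in $L_2[0,1]$ and let $\beta=1$. Local averaging gives the rate $(\log n)^{-1/2}$. Signed weights give exactly $(\log n)^{-1}$ for responses in $L_2$, and exactly $(\log n)^{-5/6}$ for responses in $L_4$. For every $\gamma\in(3/4,5/6)$, there is a space with the type and cotype of $L_4$ in which they give exactly $(\log n)^{-\gamma}$.

The setup and the estimates are described in Section \ref{sec:est}, and the bias and the variance are bounded in Section \ref{sec:bv}. Section \ref{sec:rate} contains the main results. In Section \ref{sec:adapt}, we show that a linear smoother that is optimal in $L_2$ diverges in $L_p$ for $p>2$. Concluding remarks are in Section \ref{sec:conc}, and the proofs are in Section \ref{sec:proofs}.

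\section{Linear smoothers and kernel estimates}\label{sec:est}

Let $\X$ be a centered Gaussian element, with distribution $\mu$, of a separable Banach space $\mathcal{C}$. Suppose that $\X=\sum_{j\ge1}\xi_j(\X)\mathbf{e}_j$ almost surely, where $\mathbf{e}_j\in\mathcal{C}$, $\xi_j\in\mathcal{C}^*$, and the $\xi_j(\X)$ are independent standard normal variables. For $k\ge0$, put
\[
I_k=\{j:2^k\le j<2^{k+1}\},\qquad y_k(\x)=2^{-k/2}(\xi_j(\x))_{j\in I_k}\in\R^{2^k}.
\]
The Euclidean norm is written $|\cdot|$. We assume the following for some $s>0$ and $C<\infty$.
\begin{enumerate}[label=A(\roman*)]
\item $\E\|\sum_{j\in I_k}\xi_j(\X)\mathbf{e}_j\|\le C2^{-sk}$ for all $k$.
\item $\sum_k2^{-2sk}|y_k(\x)|^2\le C\|\x\|^2$ for all $\x\in\mathcal{C}$.
\end{enumerate}
The Karhunen--Lo\`eve expansion satisfies both conditions when $\mathcal{C}$ is a Hilbert space and the eigenvalues have order $j^{-1-2s}$. They also hold with $s=1/2$ for Brownian motion in $L_q[0,1]$, $2\le q<\infty$, since its eigenfunctions are uniformly bounded and $\|\cdot\|_2\le\|\cdot\|_q$. In these cases $s$ is the small ball exponent of the Introduction.

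The response space is $\B=L_p([0,1];E)$, where $1<p<\infty$ and $E\ne\{0\}$ is a separable real Banach space. We assume that $\B$ has type $r$ for some $r\in(1,2]$. This means that $\E\|\sum Z_i\|^r\le C\sum\E\|Z_i\|^r$ for independent centered $Z_i$, and it holds exactly when $E$ has type $r$ and $r\le p$. Fix $0<\beta\le1$. Let $\mathcal{P}$ consist of the distributions of $(\X,\Y)$ with $\X\sim\mu$,
\[
\E[\|\Y\|^2\mid\X]\le1\quad\text{and}\quad\|\Theta(\x)-\Theta(\z)\|\le\|\x-\z\|^\beta\quad\text{for all }\x,\z .
\]

For $1\le\Lambda\le\infty$, let $\mathcal{S}_n(\Lambda)$ be the class of estimates
\[
\widehat\Theta(\x)=\sum_{i=1}^nW_i\Y_i\qquad\text{with}\qquad\sum_{i=1}^n|W_i|\le\Lambda .
\]
The real weights $W_i$ may be any measurable functions of $\x$ and of the whole sample, including the responses. Thus $\mathcal{S}_n(1)$ contains nearest neighbor estimates and Nadaraya--Watson estimates with nonnegative kernels, with any data-driven bandwidth or semi-metric. The class $\mathcal{S}_n(\infty)$ also contains local polynomial and series estimates. With $\X_0\sim\mu$ independent of the sample, define
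\[
\mathrm{Risk}(\widehat\Theta)=\sup_{\mathcal{P}}\big(\E\|\widehat\Theta(\X_0)-\Theta(\X_0)\|^r\big)^{1/r},
\qquad
\mathcal{R}_n(\Lambda)=\inf_{\widehat\Theta\in\mathcal{S}_n(\Lambda)}\mathrm{Risk}(\widehat\Theta).
\]
For $r=2$ this is the root mean square error. The positive constants $c$ and $C$ may change from line to line, and never depend on $n$ or $\Lambda$.

Let $\EC$ be a complexification of $E$ on which conjugation is an isometry. Let $G$ have the standard normal distribution $\gamma_m$ on $\R^m$, and write $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. The Ornstein--Uhlenbeck semigroup is
\[
O_tf(x)=\E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big).
\]
We call $\alpha\in(0,1/2]$ \emph{admissible} if $O_t$ extends holomorphically to $\Sigma_{\pi\alpha}$ on $L_p(\gamma_m;\EC)$, with norms bounded uniformly over the sector and over $m$. Let $\alpha^*$ be the supremum of the admissible numbers. The angle of the Introduction is $\pi\alpha^*$. Since $E$ has nontrivial type, $\alpha^*>0$ by the theorem of Pisier (1982); see van Neerven (2026, equation (2.4)) for this form of it. Put
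\[
\alpha_p=\pi^{-1}\arccos|1-2/p| .
\]

\begin{example}[\textbf{Real curves}]\label{ex:1}
For $\B=L_p[0,1]$, we have $\alpha^*=\alpha_p$, and this value is admissible (Weissler, 1979; Epperson, 1989).
\end{example}

\begin{example}[\textbf{Surfaces with a mixed norm}]\label{ex:2}
For $E=L_q[0,1]$ with $1<q<\infty$, we have $\alpha^*=\min\{\alpha_p,\alpha_q\}$, and the semigroup is contractive on $\Sigma_{\pi\alpha^*}$ (van Neerven, 2026, Theorem 4.6).
\end{example}

\begin{example}[\textbf{Responses in any type 2 space}]\label{ex:3}
A separable type 2 space $E$ is the subspace of constant functions in $L_2([0,1];E)$. Our upper bounds therefore apply to $E$-valued responses.
\end{example}

We now define our estimate. Let $d_n$ be the largest power of 2 not exceeding $(\log n)/(8s+8)$, and let $b_j=\log(1+(j/d_n)^{2s+2})$. These numbers play the part of the weighted Hermite degrees in Adcock et al.\ (2024) and Liu (2026). For $t\ge1$ and $\rho_j=e^{-b_jt}$, the Mehler kernel is
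\[
K_t(\x,\z)=\prod_{j\ge1}\frac1{\sqrt{1-\rho_j^2}}\exp\left[\frac{2\rho_j\xi_j(\x)\xi_j(\z)-\rho_j^2\{\xi_j(\x)^2+\xi_j(\z)^2\}}{2(1-\rho_j^2)}\right].
\]
The product converges almost everywhere, as shown in the proof of Theorem \ref{thm:bv}, and we set $K_t=0$ elsewhere. The parameter $t$ acts as a bandwidth in the estimate
\[
\widehat\Theta_{n,t}(\x)=\frac{\sum_iK_t(\x,\X_i)\Y_i}{\max\{n,\sum_iK_t(\x,\X_i)\}} .
\]
Given an admissible $\alpha$ and an integer $J\ge1$, put $v_l=1+l/J$ and $t_l=v_l^{2\alpha}$ for $1\le l\le J$, and define
\begin{equation}\label{eq:est}
\widehat\Theta_n=\sum_{l=1}^Jc_l\widehat\Theta_{n,t_l},
\qquad
c_l=\frac{v_l^{-1}}{\sum_kv_k^{-1}}\prod_{k\ne l}\frac{v_k+v_l}{v_k-v_l}.
\end{equation}
Combining several bandwidths to reduce bias is the generalized jackknife of Schucany and Sommers (1977). Here their number may grow with $n$, and their spacing depends on the response space. The estimate uses $s$ and the functionals $\xi_j$, but not $\beta$.

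\section{Bias-variance decomposition}\label{sec:bv}

For $t>0$, let $\X^{(t)}=\sum_j\{\rho_j\xi_j(\X)+(1-\rho_j^2)^{1/2}G_j\}\mathbf{e}_j$, where the $G_j$ are new independent standard normal variables. Then $\X^{(t)}\sim\mu$, and $P_tf(\X)=\E[f(\X^{(t)})\mid\X]$ defines the Ornstein--Uhlenbeck semigroup whose $j$th coordinate runs at speed $b_j$. We have $\widehat\Theta_n-\Theta=B_n+V_n$, where
\[
B_n=\sum_lc_lP_{t_l}\Theta-\Theta,\qquad V_n=\sum_lc_l\big(\widehat\Theta_{n,t_l}-P_{t_l}\Theta\big).
\]

\begin{theorem}\label{thm:bv}
Assume A(i), and let $\alpha$ be admissible. For all sufficiently large $n$, all $J\ge1$ and all distributions in $\mathcal{P}$, we have $\widehat\Theta_n\in\mathcal{S}_n(22^{J-1})$,
\[
\big(\E\|B_n(\X_0)\|^p\big)^{1/p}\le C(\log n)^{-s\beta}J^{-\alpha\beta}
\quad\text{and}\quad
\big(\E\|V_n(\X_0)\|^r\big)^{1/r}\le C\,22^{J-1}n^{-\frac{r-1}{2r}},
\]
where $C$ does not depend on $J$.
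\end{theorem}

The variance term thus remains negligible until $J$ reaches the order $\log n$.

\section{Convergence rate}\label{sec:rate}

Write $\ell_n(\Lambda)=1+\log\min\{\Lambda,n\}$.

\begin{theorem}\label{thm:up}
Assume A(i), and let $\alpha$ be admissible. For all sufficiently large $n$ and all $1\le\Lambda\le\infty$,
\[
\mathcal{R}_n(\Lambda)\le C(\log n)^{-s\beta}\,\ell_n(\Lambda)^{-\alpha\beta}.
\]
The bound is achieved by \eqref{eq:est} with $J$ of order $\ell_n(\Lambda)$.
\end{theorem}

By Example \ref{ex:3}, in our setup the kernel rate can be improved by a power of $\log n$ for responses in every separable type 2 space.

\subsection{Lower bound on the convergence rate}

The next theorem shows that the angle is not an artifact of the estimate \eqref{eq:est}.

\begin{theorem}\label{thm:low}
Assume A(ii). For all sufficiently large $n$ and all $1\le\Lambda\le\infty$,
\[
\mathcal{R}_n(\Lambda)\ge c(\log n)^{-s\beta}\,\ell_n(\Lambda)^{-\alpha^*\beta}.
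\]
\end{theorem}

Under A(i) and A(ii), the two theorems give
\[
\lim_{n\to\infty}\frac{\log\mathcal{R}_n(\infty)}{\log\log n}=-(s+\alpha^*)\beta .
\]
If $\alpha^*$ is itself admissible, as in Examples \ref{ex:1} and \ref{ex:2}, then
\begin{equation}\label{eq:exact}
\mathcal{R}_n(\Lambda)\asymp(\log n)^{-s\beta}\big(1+\log\min\{\Lambda,n\}\big)^{-\alpha^*\beta}
\quad\text{uniformly in }\Lambda .
\end{equation}
So weights with a bounded absolute sum give only the kernel rate, and the full gain requires $\Lambda$ to grow like a power of $n$.

The lower bounds do not depend on changing the regression function with $n$, on tailoring it to the point of estimation, or on a particular error distribution.

\begin{theorem}\label{thm:as}
Assume A(ii), and let $\B$ have type 2. For every distribution of errors $\varepsilon_i$ in $\B$, there are $c>0$ and a bounded function $\Theta$, H\"older continuous of order $\beta$, with the following property. If $\Y_i=\Theta(\X_i)+\varepsilon_i$, then almost surely, for all sufficiently large $n$ and all $W\in\R^n$,
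\[
\Big\|\sum_{i=1}^nW_i\Y_i-\Theta(\X_0)\Big\|\ge
\begin{cases}
c(\log n)^{-s\beta}&\text{if }\sum_i|W_i|\le1,\\
c(\log n)^{-(s+\alpha^*)\beta}&\text{in all cases.}
\end{cases}
\]
\end{theorem}

\subsection{Type and cotype do not determine the rate}

A space has cotype $q$ if $(\sum\|u_i\|^q)^{1/q}\le C\,\E\|\sum\pm u_i\|$ for all finite families of vectors, with independent random signs. In Examples \ref{ex:1} and \ref{ex:2}, the exponent can be read from the type and the cotype of $\B$. This fails in general, even among type 2 spaces.

\begin{theorem}\label{thm:ex}
Let $2<q<\infty$ and $1/q<\alpha\le\alpha_q$. There is a separable Banach space $E$ such that $\B=L_2([0,1];E)$ has type 2, has cotype $q$ and no smaller cotype, and has $\alpha^*=\alpha$ admissible. Hence $\mathcal{R}_n(\infty)\asymp(\log n)^{-(s+\alpha)\beta}$ under A(i) and A(ii).
\end{theorem}

For such a space, inequality (1.6) of van Neerven (2026) states that $\alpha^*\le\alpha_q$. Since $\alpha_q\sim2/(\pi\sqrt q)$ as $q\to\infty$, the ratio of its two sides can be arbitrarily large.

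\section{Adaptation to the norm of the response}\label{sec:adapt}

The bandwidths in \eqref{eq:est} depend on the response space, and some dependence of this kind is unavoidable. Write $\mathrm{Risk}_p$ for the risk with $\B=L_p[0,1]$ and $r=2$.

\begin{theorem}\label{thm:adapt}
Assume A(ii), and let $2<p<\infty$ and $\alpha_p<\alpha\le1/2$. Suppose that estimates $\widehat\Theta\in\mathcal{S}_n(\infty)$ satisfy $\mathrm{Risk}_2(\widehat\Theta)=O((\log n)^{-(s+\alpha)\beta})$. Then, for all sufficiently large $n$,
\[
\mathrm{Risk}_p(\widehat\Theta)\ge\exp[c(\log n)^\gamma],\qquad\gamma=\frac{\alpha-\alpha_p}{1/2-\alpha_p}.
\]
\end{theorem}

For $\alpha=1/2$ we get $\gamma=1$. So every linear smoother with the optimum rate in $L_2$, including the series estimate of Liu (2026), has maximal risk at least $n^c$ in $L_p$, for each $p>2$.

\section{Concluding remarks}\label{sec:conc}

Our results do not conflict with the pointwise theory of Chowdhury and Chaudhuri (2020), where smoothness is assumed only at the point of estimation. Under global smoothness and at a random point, their rate remains the optimum for local averages. With signed weights it can be improved, by an amount that depends on the geometry of the response space.

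Our lower bounds concern estimates in the span of the responses, and we make no claim about other estimates. The upper bound applies to every separable response space of nontrivial type, while the lower bound uses the form $L_p([0,1];E)$. We do not know whether $\alpha^*$ is always admissible, which would give \eqref{eq:exact} for every $E$. We have also not considered an unknown covariate distribution.

\section{Proofs and mathematical details}\label{sec:proofs}

Throughout, $p'=p/(p-1)$ and $\varphi=\pi/2-\pi\alpha^*\in[0,\pi/2)$. We use that $L_p(\Omega;E)$ is isometric to $\B$ for every nonzero atomless $\sigma$-finite measure on a standard Borel space $\Omega$. In particular, $L_p([0,1];\B)$ is isometric to $\B$.

\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem \ref{thm:bv}]
Each $\widehat\Theta_{n,t}$ lies in $\mathcal{S}_n(1)$, so the first assertion follows from Lemma \ref{lem:quad}.

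The coefficients of $\X-\X^{(t)}$ are independent centered normal variables with variances $2(1-e^{-b_jt})\le2b_jt$. By the contraction principle (Ledoux and Talagrand, 1991, Chapter 4) and A(i),
\[
\E\|\X-\X^{(t)}\|\le C\sqrt t\sum_{k\ge0}2^{-sk}\sqrt{\log\big(1+(2^{k+1}/d_n)^{2s+2}\big)}\le C\sqrt t\,d_n^{-s},
\]
since the terms decay geometrically on both sides of $2^k=d_n$. All moments of the norm of a centered Gaussian element are comparable. Jensen's inequality and the H\"older condition therefore give
\[
\|P_t\Theta-\Theta\|_{L_p(\mu;\B)}\le C(\log n)^{-s\beta}t^{\beta/2},\qquad t>0 .
\]
By Lemma \ref{lem:transfer}, Fubini's theorem and the density of functions of finitely many coordinates, $P_z$ is holomorphic and bounded on $\Sigma_{\pi\alpha}$ in $L_p(\mu;\B_{\mathbb{C}})$, with a bound independent of $n$. So $g(v)=P_{v^{2\alpha}}\Theta-\Theta$ is bounded and holomorphic for $\operatorname{Re}v>0$. Lemma \ref{lem:holder} gives $\|g(v)\|\le C(\log n)^{-s\beta}|v|^{\alpha\beta}$. By Lemma \ref{lem:quad}, $B_n=\sum_lc_lg(v_l)$, and the bound on $B_n$ follows.

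Let $t\ge1$. The partial products of $K_t(\X_0,\X_1)$ form a nonnegative martingale with mean 1. With $a=2s+2$, their second moments are at most
\begin{align*}
\prod_j(1-\rho_j^2)^{-1}&\le\prod_j\big(1+(d_n/j)^a\big)\le\exp\Big[d_n\int_0^\infty\log(1+u^{-a})\,du\Big]\\
&=\exp\Big[\frac{\pi d_n}{\sin(\pi/a)}\Big]\le e^{2ad_n}\le\sqrt n .
\end{align*}
So the product converges almost surely and in $L_2$, and $K_t$ is the kernel of $P_t$ with respect to $\mu$. H\"older's inequality gives $\E K_t(\X_0,\X_1)^r\le n^{(r-1)/2}$.

Put $N=n^{-1}\sum_iK_t(\X_0,\X_i)\Y_i$ and $D=n^{-1}\sum_iK_t(\X_0,\X_i)$. Given $\X_0$, these are averages of independent terms with means $P_t\Theta(\X_0)$ and 1. Since $\|P_t\Theta(\X_0)\|\le1$,
\[
\|\widehat\Theta_{n,t}(\X_0)-P_t\Theta(\X_0)\|\le\|N-P_t\Theta(\X_0)\|+|D-1| .
\]
By the type inequality, the $r$th moment of the right side is at most $Cn^{1-r}n^{(r-1)/2}$. Taking $r$th roots and summing with the weights $|c_l|$ gives the bound on $V_n$.
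\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $J$ be the largest integer with $22^{J-1}\le\min\{\Lambda,n^{(r-1)/(4r)}\}$. Then $J\asymp\ell_n(\Lambda)$, and the variance term in Theorem \ref{thm:bv} is at most $Cn^{-(r-1)/(4r)}$. The result follows because $r\le p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $d=2^k$ be the smallest power of 2 with $d\ge44\log n$. For $i\ne j$, the variable $|y_k(\X_i)-y_k(\X_j)|^2$ is distributed as $2\chi_d^2/d$. Chernoff's bound gives $\mathbb{P}[\chi_d^2<d/2]\le(\sqrt e/2)^{d/2}\le e^{-d/11}$. Hence
\begin{equation}\label{eq:sep}
\mathbb{P}\big[\,|y_k(\X_i)-y_k(\X_j)|\ge1\text{ for all }0\le i<j\le n\,\big]\ge1-n^{-2}.
\end{equation}
Take $R$ and $\Psi$ as in Lemma \ref{lem:map}(c), and put
\begin{equation}\label{eq:theta}
\epsilon=2^{-sk}R^{-1/2},\qquad\Theta(\x)=c_0\epsilon^\beta\Psi(y_k(\x)),\qquad\Y=\Theta(\X).
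\end{equation}
By A(ii),
\[
\|\Theta(\x)-\Theta(\z)\|\le Cc_0\epsilon^\beta\min\{1,\|\x-\z\|/\epsilon\}\le Cc_0\|\x-\z\|^\beta .
\]
So this distribution lies in $\mathcal{P}$ for a small constant $c_0$, which does not depend on $R\ge1$. On the event in \eqref{eq:sep}, every estimate in $\mathcal{S}_n(\Lambda)$ has error at least $c\epsilon^\beta$, by Lemma \ref{lem:map}(c). Finally, $\epsilon\asymp(\log n)^{-s}\ell_n(\Lambda)^{-\alpha^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Identify the response space with $L_p([0,1];\B)$, and let $\mathsf{r}_m$ be the Rademacher functions. The maps $\pi_mu=\int_0^1\mathsf{r}_mu$ are contractions into $\B$. Approximation by dyadic step functions shows that $\pi_mu\to0$ for each $u$.

For large $k$, let $n_k=\lfloor\exp(2^k/44)\rfloor$. For $\Lambda\in\{1,\infty\}$, take $R_{k,\Lambda}$ and $\Psi_{k,\Lambda}$ from Lemma \ref{lem:map}(c) with $d=2^k$ and $n=n_k$. Put $\epsilon_{k,\Lambda}=2^{-sk}R_{k,\Lambda}^{-1/2}$. Choose distinct indices $m(k,\Lambda)$ such that
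\[
\mathbb{P}\big[\|\pi_{m(k,\Lambda)}\varepsilon_1\|>\epsilon_{k,\Lambda}^\beta n_k^{-4}\big]\le n_k^{-3},
\]
and define
\[
\Theta(\x)=\sum_{k,\Lambda}\mathsf{r}_{m(k,\Lambda)}\,\epsilon_{k,\Lambda}^\beta\Psi_{k,\Lambda}(y_k(\x)).
\]
Since $\epsilon_{k+1,\Lambda}\le2^{-s}\epsilon_{k,\Lambda}$, the series converges absolutely and is bounded. Let $\delta_k=2^{-sk}|y_k(\x-\z)|$. By Kahane's inequality and type 2,
\[
\|\Theta(\x)-\Theta(\z)\|^2\le C\sum_{k,\Lambda}\epsilon_{k,\Lambda}^{2\beta}\min\{1,\delta_k/\epsilon_{k,\Lambda}\}^2\le C\|\x-\z\|^{2\beta}.
\]
For $\beta=1$ the last step is A(ii). For $\beta<1$, use $\delta_k\le C\|\x-\z\|$ and sum geometric series separately over $\epsilon_{k,\Lambda}\le\|\x-\z\|$ and $\epsilon_{k,\Lambda}>\|\x-\z\|$.

By the bound \eqref{eq:sep} and the Borel--Cantelli lemma, the following holds almost surely for all large $k$. The points $y_k(\X_0),\dots,y_k(\X_{n_k})$ have mutual distances at least 1, and $\|\pi_{m(k,\Lambda)}\varepsilon_i\|\le\epsilon_{k,\Lambda}^\beta n_k^{-4}$ for $i\le n_k$ and both values of $\Lambda$.

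Let $n_{k-1}<n\le n_k$ and $S=\sum_i|W_i|\le\Lambda$, and extend $W$ by zeros. Applying $\pi_{m(k,\Lambda)}$ and Lemma \ref{lem:map}(c), we get for large $k$
\[
\Big\|\sum_iW_i\Y_i-\Theta(\X_0)\Big\|\ge\epsilon_{k,\Lambda}^\beta\big[c(1+Sn_k^{-3})-Sn_k^{-4}\big]\ge c\,\epsilon_{k,\Lambda}^\beta .
\]
Since $2^k\asymp\log n$, the two values of $\Lambda$ give the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
For $\alpha=\alpha_q$, take $E=L_q[0,1]$. Suppose now that $\alpha<\alpha_q$. For $q<\nu<\infty$, define $\eta\in(0,1)$ and $\varphi_\nu\in(0,\pi/2)$ by
\[
\frac1q=\frac{1-\eta}{\nu}+\frac\eta2,\qquad\sin\varphi_\nu=1-\frac2\nu .
\]
Then $(1-\eta)\varphi_\nu=(1-2/q)\varphi_\nu/\sin\varphi_\nu$. This is continuous in $\nu$, with limits $\pi/2-\pi\alpha_q$ as $\nu\to q$ and $\pi/2-\pi/q$ as $\nu\to\infty$. So we can fix $\nu$ with
\[
(1-\eta)\varphi_\nu=\pi/2-\pi\alpha .
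\]

Let $\gamma_\infty$ be the standard Gaussian measure on $\R^{\mathbb{N}}$, and write $f^{(k)}$ for the Hermite component of degree $k$ of $f\in L_2(\gamma_\infty)$. Let $E_0$ be the complex space $L_\nu(\gamma_\infty)$, and let $E_1$ be the complex Hilbert space with
\[
\|f\|_{E_1}^2=\sum_k(\nu-1)^{k/2}\|f^{(k)}\|_2^2 .
\]
Both spaces embed in $L_2(\gamma_\infty)$, and the polynomials are dense in both. Let $E_\eta=[E_0,E_1]_\eta$ be the complex interpolation space. It is separable, and it is a complexification of its subspace $E'$ of real functions. We take $E=E'\oplus L_q[0,1]$.

Complex interpolation commutes with the formation of vector-valued $L_u$ spaces for finite $u$, and with duality for reflexive spaces (Bergh and L\"ofstr\"om, 1976, Sections 5.1 and 4.5). Interpolating the map $(u_i)\mapsto\sum\mathsf{r}_iu_i$ shows that $E_\eta$ has type 2 and that $E_\eta^*$ has type $q/(q-1)$. Hence $E_\eta$ has cotype $q$. Both properties pass to $E$ and to $L_2([0,1];E)$, and the summand $L_q$ excludes a smaller cotype. By Example \ref{ex:2}, it remains to show that $\alpha$ is the largest admissible number for $E_\eta$, with $p=2$.

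\emph{Admissibility.} We use the interpolation argument of Stein (1970), and the heat semigroup $H_z$ of Lemma \ref{lem:transfer}. By that lemma and Example \ref{ex:2}, $H_z$ is contractive on $L_2(\R^m;E_0)$ for $|\arg z|<\pi/2-\varphi_\nu$. By Plancherel's theorem, it is contractive on $L_2(\R^m;E_1)$ for $\operatorname{Re}z>0$. For $t>0$ and $-1<u<1$, put
\[
z(w)=t\exp\big[iu\{\pi/2-(1-w)\varphi_\nu\}\big],\qquad0\le\operatorname{Re}w\le1 .
\]
The convolution kernel of $H_{z(w)}$ is a bounded holomorphic function of $w$ with values in $L_1(\R^m)$. The operators are contractions of the respective spaces on the two boundary lines. So $H_{z(\eta)}$ is contractive on $L_2(\R^m;E_\eta)$. Since $z(\eta)=te^{iu\pi\alpha}$, Lemma \ref{lem:transfer} shows that $\alpha$ is admissible.

\emph{Maximality.} For a unit vector $u\in\R^m\subset\R^{\mathbb{N}}$ and $a\in\mathbb{C}$, let $e_a(u)$ be the function $\omega\mapsto\exp(a\langle u,\omega\rangle-a^2/2)$. Its component of degree $k$ has $L_2$ norm $|a|^k/\sqrt{k!}$. Moreover, for $1<\tau<\infty$,
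\begin{equation}\label{eq:coh}
\int e_a(u)e_b(u')\,d\gamma_\infty=e^{ab\langle u,u'\rangle},
\qquad
\log\|e_a(u)\|_\tau=\frac{(\tau-1)(\operatorname{Re}a)^2+(\operatorname{Im}a)^2}2 .
\end{equation}
Fix $\sigma>0$. For $w$ in the strip, set $\zeta=\sigma e^{i(1-w)\varphi_\nu}$ and
\begin{align*}
a&=(\nu-1)^{-1/4}e^{i\pi/4}\sqrt\zeta,& f_w(u)&=e^{-\zeta/2}e_a(u),\\
b&=(\nu-1)^{1/4}e^{-i\pi/4}\sqrt\zeta,& g_w(u)&=e^{-\zeta/2}e_b(u).
\end{align*}
We regard $g_w(u)$ as the functional $f\mapsto\int fg_w(u)\,d\gamma_\infty$.

If $\operatorname{Re}w=1$, then $\zeta>0$, and summing over the degrees gives $\|f_w(u)\|_{E_1}=\|g_w(u)\|_{E_1^*}=1$. If $\operatorname{Re}w=0$, then $\cos^2(\arg a)=\sin^2(\arg b)=1/\nu$, and \eqref{eq:coh} gives
\[
\log\|e_a(u)\|_\nu=\log\|e_b(u)\|_{\nu/(\nu-1)}=|\zeta|\sqrt{\nu-1}/\nu=\tfrac12\operatorname{Re}\zeta .
\]
So $\|f_w(u)\|_{E_0}=\|g_w(u)\|_{E_0^*}=1$ on that line.

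The functions $w\mapsto f_w(u)\in E_0\cap E_1$ and $w\mapsto g_w(u)\in L_2$ are holomorphic. Their norms in the strip are at most $\exp(C\sigma e^{\varphi_\nu|\operatorname{Im}w|})$, and $\varphi_\nu<\pi$. So the Phragm\'en--Lindel\"of principle applies. It shows that $f_w(u)$ is bounded in $E_0+E_1$, and hence $\|f_\eta(u)\|_{E_\eta}\le1$. Applied to the pairing of $g_w(u)$ with the functions defining the interpolation norm, it gives $\|g_\eta(u)\|_{E_\eta^*}\le1$. At $w=\eta$, we have
\[
\langle f_\eta(u),g_\eta(u')\rangle=e^{-\zeta(1-\langle u,u'\rangle)},\qquad\zeta=\sigma e^{i(\pi/2-\pi\alpha)} .
\]

Suppose that $\|O_z\|\le C_0$ on $L_2(\gamma_m;E_\eta)$ for all $z\in\Sigma_\theta$ and all $m$. Apply $O_z$ to $x\mapsto f_\eta(x/|x|)$ and pair the result with $g_\eta(x/|x|)$. This gives holomorphic functions of $z$ bounded by $C_0$. By the law of large numbers, their values at $t>0$ tend to $\exp[-\zeta(1-e^{-t})]$ as $m\to\infty$. Vitali's theorem yields $|\exp[-\zeta(1-e^{-z})]|\le C_0$ on $\Sigma_\theta$. Replace $z$ by $z/\sigma$ and let $\sigma\to\infty$. Then $\exp[-ze^{i(\pi/2-\pi\alpha)}]$ is bounded on $\Sigma_\theta$, which forces $\theta\le\pi\alpha$.
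\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Let $L=3\log n$ and $R=\delta L^{2\alpha}$, with a constant $\delta\in(0,1)$ to be chosen. Take $\Psi$ from Lemma \ref{lem:map} for $\B=L_p[0,1]$ and this $R$, and define $k$, $\epsilon$ and $\Theta$ as in \eqref{eq:sep} and \eqref{eq:theta}. This distribution belongs to the model for $L_p$, and hence to the model for $L_2$. Also, $\epsilon^\beta\ge c\delta^{-\beta/2}(\log n)^{-(s+\alpha)\beta}$.

By Markov's inequality and \eqref{eq:sep}, with probability at least $1/2$ the points are separated and the residual $\Delta$ of Lemma \ref{lem:map} satisfies $\|\Delta\|_2\le C\delta^{\beta/2}$. For small $\delta$, part (a) of that lemma then gives $|M(R)|\ge1/2$ and $S\le n^2\le e^L$. Lemma \ref{lem:harm} now implies
\[
1+\E|1-M(Z)|\ge\tfrac12\exp\big[cL^{1-(1-2\alpha)/(1-2\alpha_p)}\big]=\tfrac12\exp[cL^\gamma].
\]
By Lemma \ref{lem:map}(b), the $L_p$ error on this event is at least $c\epsilon^\beta\exp[cL^\gamma]$ for large $n$. The factor $c\epsilon^\beta$ is absorbed by decreasing the constant in the exponent.
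\end{proof}

\subsection{Results required to prove Theorem \ref{thm:bv}}

Let $H_tf(x)=\E f(x+\sqrt t\,G)$ be the heat semigroup on $L_p(\R^m;\EC)$, with Lebesgue measure. The next lemma uses the central limit theorem in the manner of Beckner (1975).

\begin{lemma}\label{lem:transfer}
Let $0<\theta\le\pi/2$ and $C_0\ge1$. If one of the following families of semigroups extends holomorphically to $\Sigma_\theta$ with norms at most $C_0$, then so do the other two:
\begin{enumerate}[label=(\alph*)]
\item $O_t$ on $L_p(\gamma_m;\EC)$, for all $m$;
\item $H_t$ on $L_p(\R^m;\EC)$, for all $m$;
\item the Ornstein--Uhlenbeck semigroups on $L_p(\gamma_m;\EC)$ with coordinate speeds $b_1,\dots,b_m$, for all $m$ and all $b_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ and $g$ be continuous and compactly supported, with finite dimensional ranges in $\EC$ and $\EC^*$. For each of these semigroups $T_t$, the function $\Phi(z)=\int\langle T_zf,g\rangle$ is holomorphic for $\operatorname{Re}z>0$, by the spectral theorem in $L_2$. Such $f$ are dense and such $g$ are norming. So it is enough to prove $|\Phi|\le C_0\|f\|_p\|g\|_{p'}$ on $\Sigma_\theta$. By Vitali's theorem, it suffices to obtain $\Phi$ on $(0,\infty)$ as a limit of holomorphic functions on $\Sigma_\theta$ that satisfy this bound asymptotically.

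Assume (a), and put $f_\epsilon=f(\cdot/\epsilon)$ and $g_\epsilon=g(\cdot/\epsilon)$. The functions
\[
(2\pi)^{m/2}\epsilon^{-m}\int\langle O_{\epsilon^2z/2}f_\epsilon,g_\epsilon\rangle\,d\gamma_m
\]
satisfy the required bound, with Lebesgue norms. At $z=t>0$, they tend to $\int\langle H_tf,g\rangle\,dx$ as $\epsilon\to0$. This gives (b).

Assume (b). The operator $H_z$ is convolution with an integrable kernel. Cutting off outside large boxes therefore shows that the bound $C_0$ also holds for bounded periodic functions, with norms taken over a period cell. Define the periodic map $S_N:\R^{mN}\to\R^m$ by
\[
S_N(x)_j=\sqrt{2/N}\sum_{i=1}^N\cos\big(\sqrt{2b_j}\,x_{ji}\big).
\]
Let $x$ be uniform on the cell. As $N\to\infty$, the pair $(S_N(x),S_N(x+\sqrt t\,G))$ converges in distribution to a jointly Gaussian pair of standard normal vectors with cross-covariance $\operatorname{diag}(e^{-b_jt})$. So the cell averages of $\langle H_z(f\circ S_N),g\circ S_N\rangle$ are the required approximations for (c). Finally, (a) is a case of (c).
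\end{proof}

\begin{lemma}\label{lem:holder}
Let $T_z$ be a holomorphic semigroup with $\|T_z\|\le C_0$ on $\Sigma_\theta$, and let $0<\gamma\le1/2$. If $\|T_tf-f\|\le t^\gamma$ for all $t>0$, then $\|T_zf-f\|\le C|z|^\gamma$ on $\Sigma_\theta$, where $C$ depends only on $C_0$ and $\theta$.
\end{lemma}

\begin{proof}
Cauchy's estimate gives $\|T_t'\|\le C/t$. Since $T_u'f-T_{2u}'f=T_u'(f-T_uf)$, summing over $u=t,2t,4t,\dots$ gives $\|T_t'f\|\le Ct^{\gamma-1}$. Now take $t=|z|$ in
\[
T_zf-f=T_z(f-T_tf)+z\int_0^1T_{uz}T_t'f\,du+(T_tf-f).\qedhere
\]
\end{proof}

The next lemma uses a rational Fej\'er kernel, of the kind studied by Rusak (1979). Holomorphy in a sector was used earlier for vector-valued functions with restricted spectrum by Mendel and Naor (2014) and, through conformal maps, by Eskenazis and Ivanisvili (2020).

\begin{lemma}\label{lem:quad}
The coefficients in \eqref{eq:est} satisfy $\sum_lc_l=1$ and $\sum_l|c_l|\le22^{J-1}$. Let $g$ be a bounded holomorphic function on $\operatorname{Re}v>0$ with values in a Banach space. If $\|g(v)\|\le|v|^\gamma$ with $0<\gamma\le1/2$, then $\|\sum_lc_lg(v_l)\|\le3J^{-\gamma}$.
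\end{lemma}

\begin{proof}
We have $|c_l|\le(4J)^{J-1}/\{(l-1)!(J-l)!\}$. Hence
\[
\sum_l|c_l|\le(8J)^{J-1}/(J-1)!\le(8e)^{J-1}\le22^{J-1}.
\]
Put $\Pi(v)=\prod_l(v_l-v)/(v_l+v)$ and $\sigma=2\sum_lv_l^{-1}\ge J$. The function $1/\{v^2\Pi(v)\}$ has residue $\sigma$ at 0 and residue $-\sigma c_l$ at $v_l$. It is $O(|v|^{-2})$ at infinity, so $\sum_lc_l=1$.

In the closed right half-plane, the function $(1-\Pi(v))^2/\{v^2\Pi(v)\}$ has poles only at the $v_l$, again with residues $-\sigma c_l$. It is $O(|v|^{-2})$ at infinity, and it equals $|1-\Pi(iy)|^2/y^2$ at $v=iy$. For $\delta>0$, the residue theorem gives
\[
\sum_lc_lg(v_l+\delta)=\frac1{2\pi\sigma}\int_{\R}g(iy+\delta)\frac{|1-\Pi(iy)|^2}{y^2}\,dy .
\]
Since $\Pi(iy)=\exp[-2i\sum_l\arctan(y/v_l)]$, we have $|1-\Pi(iy)|\le\min\{2,\sigma|y|\}$. Letting $\delta\to0$, we obtain
\[
\Big\|\sum_lc_lg(v_l)\Big\|\le\frac2\pi\Big(\frac2\sigma\Big)^\gamma\Big(\frac1{1+\gamma}+\frac1{1-\gamma}\Big)\le3J^{-\gamma}.\qedhere
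\]
\end{proof}

\subsection{Results required to prove Theorem \ref{thm:low}}

We pass to the heat semigroup because it is invariant under dilations. This turns the failure of holomorphy beyond the critical angle into approximate eigenvectors, of arbitrary accuracy, with an eigenvalue of modulus one.

\begin{lemma}\label{lem:eig}
Suppose that $\varphi>0$, and put $\lambda=e^{i\varphi}$. For every $\delta>0$, there are $m$ and a unit vector $\psi\in L_p(\R^m;\EC)$ with $\|H_t\psi-e^{-\lambda t}\psi\|\le\delta$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $H_t$ act diagonally on the $\ell_p$-sum over $m$ of the spaces $L_p(\R^m;\EC)$. It is a strongly continuous contraction semigroup; denote its generator by $-A$. We use the standard characterization of bounded holomorphic semigroups (Haase, 2006, Section 3.4). For $0<\omega<\pi/2$, the semigroup is bounded and holomorphic on every $\Sigma_\theta$ with $\theta<\pi/2-\omega$ if and only if the spectrum of $A$ lies in $\overline{\Sigma_\omega}$ and $\zeta(\zeta-A)^{-1}$ is bounded outside every larger sector. By Lemma \ref{lem:transfer}, this holds for $\omega=\varphi$ and for no smaller $\omega$.

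The isometries $D_u\psi(x)=u^{m/p}\psi(ux)$ satisfy $D_u^{-1}AD_u=u^2A$. So the resolvent set is invariant under positive dilations, and $\|\zeta(\zeta-A)^{-1}\|$ depends only on $\arg\zeta$. The resolvent set is also open and symmetric under conjugation. If it contained $\lambda$, it would contain the compact arc $\{e^{iu}:\omega\le|u|\le\pi\}$ for some $\omega\in(0,\varphi)$. Then $\zeta(\zeta-A)^{-1}$ would be bounded outside $\Sigma_\omega$, a contradiction.

Thus $\lambda$ is a boundary point of the spectrum, and hence an approximate eigenvalue. Choose a unit vector with $\|(A-\lambda)\psi\|\le\delta\cos\varphi$. Comparing the $p$th powers of the norms of its components, we may take $\psi$ in a single summand. The claim follows from
\[
H_t\psi-e^{-\lambda t}\psi=-\int_0^te^{-\lambda(t-u)}H_u(A-\lambda)\psi\,du .\qedhere
\]
\end{proof}

For points $y_0,\dots,y_n\in\R^d$, weights $W\in\R^n$ and a map $F$ on $\R^d$, write
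\[
S=\sum_{i=1}^n|W_i|,\qquad
M(\zeta)=\sum_{i=1}^nW_ie^{-\zeta|y_i-y_0|^2},\qquad
\Delta(F)=F(y_0)-\sum_{i=1}^nW_iF(y_i).
\]
The next lemma passes from a function to its orbit under translations. This is a familiar device, used on the discrete cube by He (2026), among others.

\begin{lemma}\label{lem:feat}
Suppose that $\varphi>0$. For all $d\ge1$ and $\delta>0$, there is a map $F:\R^d\to\B_{\mathbb{C}}$ such that, for all points and weights,
\[
\|\Delta(F)\|\ge|1-M(e^{i\varphi})|-\delta(1+S).
\]
Its supremum norm and Lipschitz constant are bounded independently of $d$ and $\delta$.
\end{lemma}

\begin{proof}
Take $\psi$ from Lemma \ref{lem:eig} with $\delta/e$ in place of $\delta$, and put $\tilde\psi=e^\lambda H_1\psi$. Let $\mathbf{G}$ be an $m\times d$ matrix of independent standard normal variables. Define $F(y)$ to be the function $(\mathbf{G},x)\mapsto\tilde\psi(x+\mathbf{G}y)$. It lies in an $L_p$ space isometric to $\B_{\mathbb{C}}$, and its norm is at most $e$. Translating $x$ by $-\mathbf{G}y_0$ and applying Jensen's inequality in $\mathbf{G}$, we get
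\[
\|\Delta(F)\|\ge\Big\|\tilde\psi-\sum_iW_iH_{|y_i-y_0|^2}\tilde\psi\Big\| .
\]
Since $\|H_t\tilde\psi-e^{-\lambda t}\psi\|\le\delta$ for all $t\ge0$, the stated inequality follows.

Let $Q$ be the projection of $L_p(\gamma_m;\EC)$ onto the Hermite component of degree 1. Fix $t$ so that the segment $t+i[-\pi,\pi]$ lies in an admissible sector. The formula $Q=(2\pi)^{-1}\int_{-\pi}^\pi e^{t+iu}O_{t+iu}\,du$ shows that $\|Q\|$ is bounded uniformly in $m$, as in Pisier (1982). The derivative of $H_1\psi$ at $x$ in the direction $v$ is
\[
\partial_vH_1\psi(x)=\E[\psi(x+G)\langle G,v\rangle]=Q[\psi(x+\cdot)](v).
\]
Hence $\int\E\|\partial_G\tilde\psi(x)\|^p\,dx\le(e\|Q\|)^p$. The vector $\mathbf{G}(y-y')$ is distributed as $|y-y'|G$. Translation invariance and integration along a segment now give $\|F(y)-F(y')\|\le e\|Q\|\,|y-y'|$.
\end{proof}

Let $T$ be a standard Cauchy variable and $U=|T|^{2\varphi/\pi}$. For $R>0$, put $Z=RUe^{i\varphi}$. Expectations involving $U$ or $Z$ are over $T$ alone. The next lemma is a form of the classical two-constants theorem.

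\begin{lemma}\label{lem:harm}
Suppose that $\varphi>0$, that $|y_i-y_0|\ge1$ for $i\ge1$, and that $S\le e^L$ with $L\ge1$. For $0<R\le2L/\cos\varphi$,
\[
|M(R)|\le\big(1+\E|1-M(Z)|\big)\exp\Big[-\frac L2\Big(\frac{R\cos\varphi}{2L}\Big)^{\pi/(2\varphi)}\Big].
\]
\end{lemma}

\begin{proof}
The function $w\mapsto M(Rw^{2\varphi/\pi})$ is bounded and holomorphic on the right half-plane, and continuous on its closure. Harmonic measure at $w=1$ is the distribution of $iT$. Since the weights are real, $|M(\bar\zeta)|=|M(\zeta)|$. Therefore $\log|M(R)|\le\E\log|M(Z)|$.

We have $|M(\zeta)|\le e^{L-\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta\ge0$. So $\log|M(Z)|\le-L$ on the event $\{RU\cos\varphi\ge2L\}$. With $u=(R\cos\varphi/(2L))^{\pi/(2\varphi)}\le1$, this event has probability $(2/\pi)\arctan u\ge u/2$. Off the event, we use $\log|M|\le\log(1+|1-M|)$. Jensen's inequality then gives
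\[
\log|M(R)|\le-Lu/2+\log\big(1+\E|1-M(Z)|\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:map}
For $d\ge1$, $n\ge3$ and $R\ge1$, there is a map $\Psi:\R^d\to\B$, bounded by $C$ and with Lipschitz constant at most $C\sqrt R$, with the following properties. Let $y_0,\dots,y_n$ have mutual distances at least 1, let $W\in\R^n$, and put $\Delta=\Delta(\Psi)$. Then:
\begin{enumerate}[label=(\alph*)]
\item $C\|\Delta\|_{L_1([0,1];E)}\ge|1-M(R)|+Sn^{-2}$.
\item If $\varphi>0$, then $C\|\Delta\|\ge\E|1-M(Z)|-n^{-5}(1+S)$.
\item If $R=2(3\ell_n(\Lambda))^{2\alpha^*}/\cos\varphi$ and $S\le\Lambda$, then $\|\Delta\|\ge c(1+Sn^{-3})$.
\end{enumerate}
The constants depend only on $p$ and $E$.
\end{lemma}

\begin{proof}
Realize a standard normal vector $G\in\R^d$ on $[0,1]$, and fix a unit vector $u_0\in E$. Let $\chi(y)=\exp(i\sqrt2\langle y,G\rangle)u_0$, which is a bounded Lipschitz map into $\B_{\mathbb{C}}$. With $F$ from Lemma \ref{lem:feat} for $\delta=n^{-5}$, define
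\[
F_1(y)=\chi(\sqrt R\,y),\qquad
F_2(y)=n^{-1}\chi(ny),\qquad
F_3(y)=(1+U)^{-1/(2p')}F(\sqrt{RU}\,y).
\]
Here $F_3(y)$ is a $p$-integrable function of $T$, and so again an element of $\B_{\mathbb{C}}$. If $\varphi=0$, we put $F_3=0$.

Since $U\le1+|T|$, the number $\kappa=\E(1+U)^{1/2}$ is finite. The Lipschitz constant of $F_3$ is at most
\[
C\sqrt R\,\big(\E[(1+U)^{-(p-1)/2}U^{p/2}]\big)^{1/p}\le C\kappa^{1/p}\sqrt R .
\]
Let $\Psi$ place the real and imaginary parts of $F_1,F_2,F_3$ on six disjoint intervals of length $1/6$. It has the stated bounds.

(a) Multiplying $\Delta(F_1)$ by $\exp(-i\sqrt{2R}\langle y_0,G\rangle)$ and integrating gives $(1-M(R))u_0$. So $\|\Delta(F_1)\|_{L_1}\ge|1-M(R)|$. Next, put $W_0=-1$ and choose $j\in\{0,\dots,n\}$ with $|W_j|$ largest. The same argument at $y_j$ gives
\[
n\|\Delta(F_2)\|_{L_1}\ge|W_j|(1-ne^{-n^2})\ge S/(2n).
\]

(b) Apply Lemma \ref{lem:feat} to the points $\sqrt{RU}\,y_i$. By H\"older's inequality in $T$,
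\[
\kappa^{1/p'}\|\Delta(F_3)\|\ge\E\big\|\Delta\big(F(\sqrt{RU}\,\cdot)\big)\big\|\ge\E|1-M(Z)|-n^{-5}(1+S).
\]

(c) If $S>n^3$, the claim follows from (a). Otherwise $S\le\min\{\Lambda,n^3\}\le e^L$ with $L=3\ell_n(\Lambda)$, and it suffices to show that $\|\Delta\|\ge c$. If $\varphi=0$, then $R=2L$ and $|M(R)|\le e^{-L}$, so (a) applies again. If $\varphi>0$, then $2\alpha^*-1=-2\varphi/\pi$, and the exponential factor in Lemma \ref{lem:harm} equals $e^{-1/2}$. Consequently,
\[
|1-M(R)|+\E|1-M(Z)|\ge1-e^{-1/2}>1/3 .
\]
Adding (a) and (b), we get $2C\|\Delta\|\ge1/3-2n^{-2}\ge1/9$.
\end{proof}

\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]
\item Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
\item Adcock, B., Maier, G., and Parhi, R. (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
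\item Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Annals of Mathematics}, 102:159--182.
\item Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation spaces: An introduction}. Berlin: Springer.
\item Chowdhury, J. and Chaudhuri, P. (2020). Convergence rates for kernel regression in infinite dimensional spaces. \emph{Annals of the Institute of Statistical Mathematics}, 72:471--509. arXiv:1610.09957.
\item Epperson, J. B. (1989). The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. \emph{Journal of Functional Analysis}, 87:1--30.
\item Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. \emph{Probability Theory and Related Fields}, 178:235--287.
\item Haase, M. (2006). \emph{The functional calculus for sectorial operators}. Basel: Birkh\"auser.
\item He, D. (2026). Holomorphic calculus on $L^p(\ell^q)$ with optimal angle. arXiv:2611.07430.
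\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach spaces}. Berlin: Springer.
\item Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
\item Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electronic Journal of Statistics}, 6:1745--1778.
\item Meister, A. (2016). Optimal classification and nonparametric regression for functional data. \emph{Bernoulli}, 22:1729--1744.
\item Mendel, M. and Naor, A. (2014). Nonlinear spectral calculus and super-expanders. \emph{Publications Math\'ematiques de l'IH\'ES}, 119:1--95.
\item van Neerven, J. (2026). On the optimal angle of dimension-free analyticity for vector-valued Ornstein--Uhlenbeck semigroups. arXiv:2612.18724.
\item Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. \emph{Annals of Mathematics}, 115:375--392.
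\item Rusak, V. N. (1979). \emph{Rational functions as approximation apparatus} (in Russian). Minsk: Belarusian State University.
\item Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. \emph{Journal of the American Statistical Association}, 72:420--423.
\item Stein, E. M. (1970). \emph{Topics in harmonic analysis related to the Littlewood--Paley theory}. Princeton University Press.
\item Weissler, F. B. (1979). Two-point inequalities, the Hermite semigroup, and the Gauss--Weierstrass semigroup. \emph{Journal of Functional Analysis}, 32:102--121.
\end{description}

\end{document}
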